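\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{method}{Method}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent\emph{Proof}: }{\hfill$\square$\medskip}
\newcommand{\dt}{\triangle t}
\newcommand{\eps}{\varepsilon}
\newcommand{\DD}{\mathbb{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp Sweep Counts for Block SOR Waveform Relaxation\\
of Stokes-Type Equations on Finite Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the discrete-time accelerated block successive overrelaxation (DABSOR) method for Stokes-type DAEs can be improved on a window of $L$ steps of a backward differentiation formula of order at most six. Fix any system and any time window, and let the time step be small. With $\omega=1$, no sequence of real relaxation parameters $\tau_k$ reduces every initial error below a relative level $cL^{-7/4}$ in fewer than $L-1$ sweeps. Here $c>0$ depends on the system and the window. The same barrier holds for all real $\omega_k$ bounded away from zero when $L$ is fixed and the time step tends to zero. It is sharp to within one sweep. In contrast, if the preconditioned one-step Schur complement has bounded condition number, polynomial acceleration reaches accuracy $e^{-m}$ in $O(\sqrt{Lm}+m)$ sweeps in exact arithmetic. For large $L$ and $m$, an example shows that $\Omega(\min\{L,\sqrt{Lm}\})$ sweeps are necessary with a single spatial preconditioner, even if it is exact and arbitrary linear operations in time are free.

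\bigskip
\noindent{\bf AMS(MOS) Subject Classifications:} 65F10, 65L80, 65M22, 30C10.
\end{abstract}

\section{Introduction}

Spatial discretization of the time-dependent Stokes equations
\[
\partial_t\vec u-\nabla^2\vec u+\nabla p=\vec f,\qquad \nabla\cdot\vec u=0
\]
leads to differential-algebraic equations (DAEs)
\begin{equation}\label{dae}
\dot x+Ax+By=f,\qquad -B^Tx=g
\end{equation}
for the velocity $x$ and the pressure $y$. Here $A\in\mathbb R^{r\times r}$ is symmetric positive definite and $B\in\mathbb R^{r\times l}$ has rank $l$.

In \cite{Yang}, following \cite{BaiYang}, Yang proposed the DABSOR method for (\ref{dae}). It is a waveform relaxation method with two real parameters $\omega,\tau$ and a symmetric positive definite pressure preconditioner $Q$. Its spectral radius on a window of $L$ time steps does not depend on $L$. Nevertheless, every iteration count tabulated in \cite{Yang} exceeds $L$. One series, for example, has on average $36.8$, $76$ and $160$ sweeps for $L=30$, $60$ and $120$. Krylov acceleration on each window is suggested there as future work. This raises two questions. Can better parameters remove the linear growth in $L$? How much can acceleration gain?

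For ODEs, the gap between the finite-window spectral radius \cite{JV} and the observed convergence has been explained by pseudospectra \cite{LW97}. Nevanlinna \cite{Nev} studied the limits of taking linear combinations of iterates, and convolution-based accelerations were developed in \cite{Lub,RWA,LW03}. For incompressible flow, the space-time preconditioners of \cite{DSW,LT} combine a time derivative with two different spatial solves, and \cite{DSW} reports iteration counts that are robust under refinement in time. For methods with a single spatial preconditioner, we know of no earlier matching upper and lower bounds in terms of $L$. We prove three results.

\begin{enumerate}
\item \emph{Real relaxation parameters need $L-1$ sweeps} to reach a tolerance of order $L^{-7/4}$. For $\omega=1$ this holds for every system and every fixed time window once the time step is small (Theorem \ref{th-real}). For fixed $L$ and small time steps it extends to all $\omega_k$ bounded away from zero (Theorem \ref{th-omega}). On an explicit example it holds for all constant real $\omega,\tau$ (Corollary \ref{co-stat}). If $Q$ is the one-step Schur complement, then $L$ sweeps give the exact pressure.
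\item \emph{Polynomial acceleration needs $\Theta(\sqrt L)$ sweeps} in exact arithmetic, for $\omega=1$ and every fixed system, time window and small tolerance (Theorems \ref{th-gram} and \ref{th-upper}).
\item \emph{Convolution does not improve the worst-case order}, and neither does any other linear processing in time (Theorem \ref{th-all}). The worst case here is taken over all DAEs of the form (\ref{dae}).
\end{enumerate}

The first result rests on a quantitative Laguerre inequality, Lemma \ref{le-lag}. Its proof follows the pattern of Gurvits' capacity method \cite{Gur}, in which one controls an infimum under repeated differentiation. That method treats nonnegative coefficients on the positive axis, whereas we need coefficients of both signs and work on the imaginary axis. The square root in the second result is familiar from polynomial approximation on $L$ equidistant points \cite{BEK} and from the approximation of $x^L$ \cite{SV}. The third result adapts the classical construction of hard linear systems from Chebyshev alternation points \cite{Nem}.

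The paper is organized as follows. Section \ref{sec-conv} states the method and collects properties of its convolution operator. Section \ref{sec-real} treats real relaxation parameters, and Section \ref{sec-poly} treats polynomial acceleration. The general lower bound is proved in Section \ref{sec-all}, and Section \ref{sec-end} contains concluding remarks.

\section{The DABSOR Method and Its Convolution Operator}\label{sec-conv}

We call $(A,B,Q)$ a \emph{system}. All norms are Euclidean norms or the induced operator norms, and $\DD$ is the open unit disc. As in the experiments of \cite{Yang}, time is discretized by the backward differentiation formula BDF($\nu$), $1\le\nu\le6$, with step $\dt$. Put
\[
\delta(z)=\sum_{j=1}^{\nu}\frac{(1-z)^j}{j},\qquad
\delta_0=\delta(0)\ge1,\qquad \sigma=\frac{\delta_0}{\dt}.
\]
We use two standard facts \cite{HW}. The only zero of $\delta$ in $\overline{\DD}$ is the simple zero $z=1$. Moreover, by $A(\alpha)$-stability there is an $\alpha\in(0,\pi/2]$ with $|\arg\delta(z)|\le\pi-\alpha$ on $\DD$.

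Let $Z$ be the $L\times L$ lower shift matrix. For a matrix function $G(z)=\sum G_nz^n$, write $G(Z)=\sum_{n<L}Z^n\otimes G_n$. The map $G\mapsto G(Z)$ preserves sums and products. Let $D=\delta(Z)/\dt$. We omit identity factors in Kronecker products and absorb the starting values in $f$.

\begin{method}\label{me-dabsor}
{\sc (DABSOR with Variable Parameters)} For $k=1,2,\ldots$, perform the sweep
\begin{align*}
\Bigl(D+\frac1{\omega_k}A\Bigr)x^{(k)}&=\Bigl(\frac1{\omega_k}-1\Bigr)Ax^{(k-1)}-By^{(k-1)}+f,\\
y^{(k)}&=y^{(k-1)}+\tau_kQ^{-1}\bigl(B^Tx^{(k)}+g\bigr).
\end{align*}
\end{method}

Constant parameters give the method of \cite{Yang}. Let $(x,y)$ be the discrete solution on the window, and let $e^{(k)}=Q^{1/2}(y^{(k)}-y)$. Define
\[
H(s)=Q^{-1/2}B^T(sI+A)^{-1}BQ^{-1/2},\qquad
W(z)=H\bigl(\delta(z)/\dt\bigr),\qquad T=W(Z).
\]
The function $W$ is analytic in $\DD$. For $\omega_k=1$ we have
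\begin{equation}\label{err}
e^{(k)}=(I-\tau_kT)e^{(k-1)}.
\end{equation}
We call $Q$ \emph{exact} if $Q=B^T(\sigma I+A)^{-1}B$, that is, if $W(0)=I$. In this case $(I-T)^L=0$, so the choice $\omega=\tau=1$ gives $e^{(L)}=0$.

For a vector function $F(z)=\sum F_nz^n$, put $[F]_L=(\sum_{n<L}\|F_n\|^2)^{1/2}$. With $u=(1,0,\ldots,0)^T\in\mathbb R^L$ we have $\|G(Z)(u\otimes v)\|=[Gv]_L$. The next lemma is classical, and part (b) is due to Rogosinski \cite[Ch.~6]{Dur}.

\begin{lemma}\label{le-sub}
{\rm(a)} If $G$ is analytic with $\|G\|\le M$ on $\DD$, then $[GF]_L\le M[F]_L$. Equivalently, $\|G(Z)\|\le M$.

{\rm(b)} If $\psi:\DD\to\DD$ is analytic and $\psi(0)=0$, then $[F\circ\psi]_L\le[F]_L$.
\end{lemma}

\begin{proof}
Both left-hand sides depend only on $F_0,\ldots,F_{L-1}$. Replace $F$ by its Taylor polynomial of degree $L-1$. Then (a) follows from Parseval's identity and (b) from Littlewood's subordination theorem.
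\end{proof}

\begin{lemma}\label{le-bdf}
If $|b-\delta_0|<\delta_0$, then $\delta(z)=b$ has exactly one root $z=\varphi(b)$ in $\DD$. The function $\varphi$ is analytic, and $\varphi(\delta_0)=0$.
\end{lemma}

\begin{proof}
Let $|z|=1$ and $t=|1-z|^2$. The numbers $s_j=2\re(1-z)^j$ satisfy $s_0=2$, $s_1=t$ and $s_j=t(s_{j-1}-s_{j-2})$. Expanding with this recurrence gives $|\delta(z)-\delta_0|^2-\delta_0^2=tG_\nu(t)$, where
\begin{gather*}
G_1=0,\qquad G_2=1,\qquad G_3=1+t,\qquad G_4=1+\tfrac1{12}t+t^2,\\
G_5=1+\tfrac1{12}t-\tfrac34t^2+t^3,\qquad
G_6=1+\tfrac1{12}t+\tfrac1{90}t^2-\tfrac{31}{20}t^3+t^4.
\end{gather*}
For $t\ge0$ we have $t^3-\frac34t^2\ge-\frac1{16}$ and $t^4-\frac{31}{20}t^3\ge-\frac{27}{256}(\frac{31}{20})^4>-1$. Hence $G_\nu\ge0$, and the image of the unit circle misses the disc $|b-\delta_0|<\delta_0$. The number of roots in $\DD$, counted with multiplicity, is therefore constant on that disc. For small $b>0$, the zero $1$ of $\delta$ moves to $1-b+O(b^2)$ and the other zeros stay outside $\overline\DD$. So this number is one. A unique simple root depends analytically on $b$.
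\end{proof}

Let $V=(I-Z)^{-1}$ be the lower triangular matrix of ones, and let $\Gamma=Q^{-1/2}B^TBQ^{-1/2}$. The following comparison reduces lower bounds for any system to lower bounds for $V$. It needs no commutation between $A$, $B$ and $Q$.

\begin{lemma}\label{le-comp}
For every system there are $R>0$ and a unit vector $v\in\mathbb R^l$ with the following property. For each $\dt\le1/R$ there is a $c>0$ such that
\begin{equation}\label{comp}
\|p(T)(u\otimes v)\|\ge\tfrac12e^{-RL\dt}\,\|p(cV)u\|
\end{equation}
for all $L$ and all polynomials $p$.
\end{lemma}

\begin{proof}
The function $sH(s)$ is analytic at $s=\infty$, is real symmetric for real $s$, and tends to the positive definite matrix $\Gamma$. By Rellich's theorem \cite[Ch.~II, \S6]{Kato}, an analytic Hermitian family has analytic eigenvalues and eigenvectors. So $H(s)$ has an eigenpair $h(s),v(s)$ that is analytic near $\infty$ and real for real $s$, with $sh(s)\to\gamma>0$ and with $v=v(\infty)$ of norm one. Put $b(s)=v(s)/(v(s)^Tv)$. Since $H(s)^T=H(s)$,
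\begin{equation}\label{left}
b(s)^Tp(H(s))\,v=p(h(s)).
\end{equation}

The function $\Lambda(s)=\gamma/h(s)=s+O(1)$ is conformal near $\infty$. Choose $R_0>0$ so large that $b$, $\Lambda$ and $\Lambda^{-1}$ are analytic for $|s|>R_0$, and that there (\ref{left}) holds and
\[
\|b(s)\|\le2,\qquad|\Lambda(s)-s|\le R_0,\qquad|\Lambda^{-1}(s)-s|\le R_0.
\]
By the identity theorem, both compositions of $\Lambda$ and $\Lambda^{-1}$ equal the identity for $|s|>2R_0$. Let $R=10R_0$, so that $\sigma\ge1/\dt\ge10R_0$. For $z\in\DD$ define
\[
s(z)=\Lambda^{-1}\bigl(\Lambda(\sigma)-(\sigma-4R_0)z\bigr).
\]
The argument of $\Lambda^{-1}$ lies within distance $\sigma-3R_0$ of $\sigma$. Hence $|s(z)-\sigma|<\sigma-2R_0$, and $s(0)=\sigma$. By Lemma \ref{le-bdf}, $\psi(z)=\varphi(\dt\,s(z))$ maps $\DD$ into $\DD$, fixes $0$, and satisfies $W(\psi(z))=H(s(z))$. Furthermore,
\[
h(s(z))=\frac{c}{1-\beta z},\qquad c=\frac{\gamma}{\Lambda(\sigma)},\qquad
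\beta=\frac{\sigma-4R_0}{\Lambda(\sigma)},
\]
where $1>\beta\ge1-5R_0/\sigma\ge e^{-R\dt}$. Now (\ref{left}) and Lemma \ref{le-sub} give
\[
\beta^L\Bigl[p\Bigl(\frac c{1-z}\Bigr)\Bigr]_L
\le\Bigl[p\Bigl(\frac c{1-\beta z}\Bigr)\Bigr]_L
\le2\,[p(W\circ\psi)v]_L\le2\,[p(W)v]_L,
\]
which implies (\ref{comp}).
\end{proof}

\begin{remark}\label{rk-per}
In general $R$ may depend on the spatial mesh. Suppose, however, that $ABy_*=\lambda By_*$ and $B^TBy_*=\gamma Qy_*$ for a real $y_*\ne0$. Then $H(s)v=\gamma v/(s+\lambda)$ for the unit vector $v$ parallel to $Q^{1/2}y_*$, and the proof works with $b=v$ and $s(z)=\sigma(1-z)$. Thus (\ref{comp}) holds for every $\dt$, with the factor $e^{-\lambda L\dt}$ in place of $\frac12e^{-RL\dt}$. This applies to the periodic staggered-grid Stokes problem on mean-zero fields when $Q$ is a function of the discrete Laplacian, for instance when $Q$ is exact. There $\lambda$ can be the smallest eigenvalue of $A$, which stays bounded under mesh refinement.
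\end{remark}

For upper bounds we need the numerical range of the symbol.

\begin{lemma}\label{le-range}
Let $I\le W(0)\le\kappa I$. There are $c_1=c_1(\nu)>0$ and $C_1=C_1(\nu,\kappa)>0$ such that, for all $z\in\DD$, we have $\|W(z)\|\le C_1/(1-|z|)$ and the numerical range of $W(z)$ lies in
\[
\Omega=\{w:\ |w|\ge c_1,\ \ |\arg w|\le\pi-\alpha,\ \ \re w\ge-C_1\}.
\]
If $\nu=1$, it also lies in the half-plane $\re w\ge\frac12$.
\end{lemma}

\begin{proof}
Write $\delta=\delta(z)$ and $\phi=\arg\delta$, and let $M=\max_{\overline\DD}|\delta|\ge\delta_0$. For a unit vector $a\in\mathbb C^l$, diagonalization of $\dt A$ shows that $a^*W(z)a$ is a nonnegative combination of numbers
\[
t_\lambda=\frac{\delta_0+\lambda}{\delta+\lambda},\qquad\lambda>0,
\]
with total weight $a^*W(0)a\in[1,\kappa]$.

Each $t_\lambda$ has argument between $0$ and $-\phi$, and $|t_\lambda|\ge\delta_0/M$. Hence
\[
\re(e^{i\phi/2}t_\lambda)\ge c_1:=(\delta_0/M)\sin(\alpha/2).
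\]
This gives the first two conditions defining $\Omega$.

Next, $|\delta+\lambda|\ge\max\{|\delta|,\lambda\}\sin\alpha$, and $1/\delta(z)-1/(1-z)$ is bounded on $\DD$. Therefore $|t_\lambda|\le C/(1-|z|)$ with $C=C(\nu)$. This gives the norm bound, since the norm is at most twice the numerical radius. If $\re t_\lambda<0$, then $\lambda<-\re\delta\le M$ and
\[
\re t_\lambda\ge\frac{\delta_0+M}{\sin^2\alpha}\,\re\frac1\delta .
\]
The right-hand side is bounded below on $\DD$ because $\re(1-z)^{-1}>0$. Finally, for $\nu=1$ we have $t_\lambda=(1-z/(1+\lambda))^{-1}$, whose real part exceeds $\frac12$.
\end{proof}

\section{The Limit of Real Relaxation Parameters}\label{sec-real}

By (\ref{err}), real parameters $\tau_k$ with $\omega_k=1$ produce error polynomials with only real zeros. We show that this property alone forces $L-1$ sweeps.

\subsection{A Quantitative Laguerre Inequality}

Laguerre's inequality says that the left-hand side of (\ref{lag}) below is nonnegative. We need a positive lower bound.

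\begin{lemma}\label{le-lag}
Let $q(x)=\sum q_jx^j$ be a real polynomial with only real zeros, and let $n\ge1$. If $|q(it)|\ge t^n$ for all $t>0$, then
\begin{equation}\label{lag}
q_n^2-\frac{n+1}{n}\,q_{n-1}q_{n+1}\ge\frac1{e^2n^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $a_j=(j/e)^{j/2}$ for $j\ge1$ and $a_0=1$. Then
\begin{equation}\label{inf}
\inf_{d>0}d^{-j/2}e^{d/2}=1/a_j\qquad(j\ge0).
\end{equation}
Let $P$ be a real polynomial with only real zeros $x_\ell$, and put $M(t)=|P(it)|$. Suppose that $M(t)\ge Kt^j$ for all $t>0$, where $K>0$ and $j\ge1$. Then $P$ is not constant. Fix $t>0$ and set
\[
d=\frac{tM'(t)}{M(t)}=\sum_\ell\frac{t^2}{t^2+x_\ell^2}>0.
\]
For every $\lambda>0$,
\[
K^2(\lambda t)^{2j}\le M(\lambda t)^2
=M(t)^2\prod_\ell\Bigl(1+\frac{(\lambda^2-1)t^2}{t^2+x_\ell^2}\Bigr)
\le M(t)^2e^{(\lambda^2-1)d}.
\]
The choice $\lambda^2=j/d$ yields
\begin{equation}\label{step}
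M(t)\ge Ka_j\,t^jd^{-j/2}e^{d/2}.
\end{equation}
If $j\ge2$, then (\ref{step}) and (\ref{inf}) give
\[
|P'(it)|\ge M'(t)=\frac{d\,M(t)}t\ge K\frac{a_j}{a_{j-2}}\,t^{j-1}.
\]

By Rolle's theorem $P'$ again has only real zeros. Starting from $q$, we apply the last estimate for $j=n,n-1,\ldots,2$. The factors telescope, so $P=q^{(n-1)}$ satisfies $M(t)\ge(a_na_{n-1}/a_1)\,t$. For this $P$, inequality (\ref{step}) with $j=1$ gives
\[
\frac{M(t)M'(t)}t=\frac{d\,M(t)^2}{t^2}\ge a_n^2a_{n-1}^2.
\]
The even polynomial $M(t)^2$ has $t^2$-coefficient $P'(0)^2-P(0)P''(0)$. Letting $t\to0$, we obtain
\[
(n!)^2\Bigl(q_n^2-\frac{n+1}nq_{n-1}q_{n+1}\Bigr)\ge n^n(n-1)^{n-1}e^{1-2n},
\]
where $0^0=1$. The bounds $n!\le e\,n^{n+1/2}e^{-n}$ and $(1-1/n)^{n-1}\ge1/e$ now give (\ref{lag}).
\end{proof}

\begin{lemma}\label{le-model}
Let $L\ge3$ and $k\le L-2$. If $p(w)=\prod_{j=1}^k(1-\tau_jw)$ with real $\tau_j$, then
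\[
\|p(V)u\|\ge\tfrac3{10}L^{-7/4}.
\]
\end{lemma}

\begin{proof}
Put $n=L-2$ and $q(x)=(1+x)^np(1+x)$. For real $\tau$ and $t>0$, the Cauchy--Schwarz inequality gives
\[
|1-\tau(1+it)|^2\,|1+it|^2=\bigl((1-\tau)^2+\tau^2t^2\bigr)(t^2+1)\ge t^2 .
\]
Hence $|q(it)|\ge t^k|1+it|^{n-k}\ge t^n$, and Lemma \ref{le-lag} applies.

Let $F(z)=p(1/(1-z))$ and $E=[F]_L=\|p(V)u\|$. Substituting $x=z/(1-z)$ in Cauchy's formula shows that $q_j$ is the coefficient of $z^j$ in $(1-z)^{j-n-1}F(z)$. In particular,
\[
q_{n+1}=F_{n+1},\qquad q_n=\sum_{j=0}^nF_j,\qquad q_{n-1}=\sum_{j=0}^{n-1}(n-j)F_j .
\]
Thus $q_n^2\le(n+1)E^2$ and
\[
|q_{n-1}q_{n+1}|\le n^{3/2}\Bigl(\sum_{j<n}F_j^2\Bigr)^{1/2}|F_{n+1}|\le\tfrac12n^{3/2}E^2 .
\]
By (\ref{lag}),
\[
\frac1{e^2L^2}\le(n+1)\Bigl(1+\frac{\sqrt n}2\Bigr)E^2\le\frac32L^{3/2}E^2 .
\]
Since $2/(3e^2)>0.09$, the lemma follows.
\end{proof}

\subsection{Lower Bounds for the DABSOR Method}

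Equation (\ref{err}) and Lemmas \ref{le-comp} and \ref{le-model} together prove the first main result.

\begin{theorem}\label{th-real}
Consider any system and any BDF$(\nu)$, $1\le\nu\le6$. Let $R$ and $v$ be as in Lemma \ref{le-comp}, and let $\dt\le1/R$ and $L\ge3$. Start Method \ref{me-dabsor} from the unit error $e^{(0)}=u\otimes v$, with $\omega_k=1$ and arbitrary real $\tau_k$. Then
\[
\|e^{(k)}\|\ge\tfrac3{20}\,e^{-RL\dt}L^{-7/4}\qquad\text{for all }k\le L-2.
\]
\end{theorem}

\begin{remark}\label{rk-real}
{\rm(a)} The product $L\dt$ is the length of the window, so the exponential factor is constant when a fixed window is refined. The initial error does not depend on the parameters, so adaptive choices of $\tau_k$ are covered.

{\rm(b)} The count is sharp to within one sweep. If $Q$ is a multiple of the exact preconditioner, then a suitable $\tau$ gives $e^{(L)}=0$. This includes all systems with $l=1$, and the periodic problem of Remark \ref{rk-per} with exact $Q$.

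{\rm(c)} Suppose that $k$ such sweeps halve every initial error. Repeat them $N=\lceil3+\frac74\log_2L+2RL\dt\rceil$ times. Since $2^{-N}$ is below the bound of the theorem, $Nk\ge L-1$. On a fixed window, even halving the error thus takes $\Omega(L/\log L)$ sweeps.
\end{remark}

We now let $\omega_k$ vary as well.

\begin{theorem}\label{th-omega}
Fix a system, a formula BDF$(\nu)$, a unit vector $v\in\mathbb R^l$, and numbers $L\ge3$ and $\omega_*>0$. For all sufficiently small $\dt$ the following holds. If $x^{(0)}=x$ and $e^{(0)}=u\otimes v$, then for all real $\tau_k$ and all real $\omega_k$ with $|\omega_k|\ge\omega_*$,
\[
\|e^{(k)}\|\ge\tfrac14L^{-7/4}\qquad\text{for all }k\le L-2.
\]
\end{theorem}

\begin{proof}
Put $\xi^{(j)}=(x^{(j)}-x)/\dt$ and $t_j=\tau_j\dt$. Then
\begin{align*}
\Bigl(\delta(Z)+\frac{\dt}{\omega_j}A\Bigr)\xi^{(j)}&=\dt\Bigl(\frac1{\omega_j}-1\Bigr)A\xi^{(j-1)}-BQ^{-1/2}e^{(j-1)},\\
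e^{(j)}&=e^{(j-1)}+t_jQ^{-1/2}B^T\xi^{(j)}.
\end{align*}
So $e^{(k)}$ is a polynomial in $t_1,\ldots,t_k$ of degree at most one in each variable. As $\dt\to0$, its coefficients converge, uniformly for $|\omega_j|\ge\omega_*$, to those of
\[
\hat e=\prod_{j=1}^k\bigl(I-t_j\,\delta(Z)^{-1}\otimes\Gamma\bigr)(u\otimes v).
\]
Hence $\|e^{(k)}-\hat e\|\le o(1)\prod_j(1+|t_j|)$, uniformly in all parameters.

Expand $v$ in an orthonormal eigenbasis of $\Gamma$. Then $\|\hat e\|^2$ is a convex combination of the squares of the numbers $E_\gamma=[\prod_j(1-t_j\gamma/\delta)]_L$, where $\gamma>0$ runs through the eigenvalues. We bound $E_\gamma$ in two ways.

First, compose with $\psi(z)=\varphi(\delta_0(1-z))$. Lemmas \ref{le-sub}(b) and \ref{le-model} give $E_\gamma\ge\frac3{10}L^{-7/4}$.

Second, $\delta'(0)=-\nu\ne0$, so a function $a-b\gamma/\delta$ with $|a|+|b|=1$ vanishes at $0$ to order at most one. A product of $k<L$ such functions therefore has $[\,\cdot\,]_L>0$. By compactness, $E_\gamma\ge c\prod_j(1+|t_j|)$ with $c>0$ independent of the $t_j$.

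The second bound gives $\|e^{(k)}\|\ge(1-o(1))\|\hat e\|$ uniformly, and the first completes the proof.
\end{proof}

For constant parameters, one stiff mode removes the restriction on $\omega$.

\begin{corollary}\label{co-stat}
Fix $L\ge3$, let $\dt$ be sufficiently small, and take
\[
A=\diag(1,1/\dt),\qquad B=(1,0)^T,\qquad Q=1/(\sigma+1).
\]
Let $\mathcal K$ be the DABSOR iteration operator acting on $(x^{(k)}-x,e^{(k)})$. For all real $\omega,\tau$ for which $\mathcal K$ is defined,
\[
\|\mathcal K^k\|\ge\tfrac14L^{-7/4}\qquad(k\le L-2),
\]
although $\omega=\tau=1$ gives spectral radius zero.
\end{corollary}

\begin{proof}
The last claim holds because $Q$ is exact. The second velocity component decouples, and each sweep multiplies its error on the first time level by $(1-\omega)/(1+\omega\delta_0)$. Hence there is an $\omega_*>0$, depending only on $L$ and $\nu$, such that $\|\mathcal K^k\|\ge\frac12$ for $|\omega|<\omega_*$ and $k\le L$. For $|\omega|\ge\omega_*$, apply Theorem \ref{th-omega} to the remaining system $A=B=Q=1$, absorbing the scale of $Q$ in $\tau$.
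\end{proof}

\section{Polynomial Acceleration on a Window}\label{sec-poly}

Let $\Pi_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$.

\begin{method}\label{me-poly}
{\sc (Polynomial Acceleration)} Given $p\in\Pi_k$, write $p(w)=\sum_{j=0}^kb_j(1-w)^j$. Perform $k$ sweeps with $\omega=\tau=1$ and return $\sum_jb_jy^{(j)}$.
\end{method}

The error of this method is $p(T)e^{(0)}$. GMRES for the pressure equation, whose matrix is $T$, minimizes the residual over the same polynomials. The bounds below therefore also apply to GMRES residuals.

For $0\le k<L$ define $\rho_k>0$ by
\[
\rho_k^2=\prod_{j=1}^k\frac{L-j}{L+j-1}.
\]
Then $-\log\rho_k=\sum_{j=1}^k\operatorname{artanh}\frac{2j-1}{2L-1}$. Hence $\rho_k\le e^{-k^2/(2L)}$, and $\rho_k\ge e^{-k^2/L}$ for $k\le L/2$.

\begin{theorem}\label{th-gram}
Let $k<L$.

{\rm(a)} For every system, every $\dt\le1/R$ and every $p\in\Pi_k$,
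\[
\|p(T)(u\otimes v)\|\ge\tfrac12e^{-RL\dt}\rho_k,
\]
where $R$ and $v$ are as in Lemma \ref{le-comp}.

{\rm(b)} There is a real $p\in\Pi_k$, depending only on $k$ and $L$, such that $\|p(T)\|\le\sqrt L\,\rho_k$ for BDF$(1)$, every $\dt$ and every system with exact $Q$.
\end{theorem}

\begin{proof}
For $j\ge1$, the $n$-th entry of $V^ju$ is $\binom{n+j-1}{j-1}$, a polynomial of degree $j-1$ in $n\in\{0,\ldots,L-1\}$. So $\min_{p\in\Pi_k}\|p(V)u\|$ is the distance from $u$ to the polynomials of degree less than $k$ on these points. The orthonormal discrete Chebyshev polynomials $\pi_j$ satisfy \cite[\S2.8]{Sze}
\[
\pi_j(0)^2=\frac{(2j+1)\,((L-1)!)^2}{(L+j)!\,(L-1-j)!}=\rho_j^2-\rho_{j+1}^2\qquad(j<k).
\]
The squared distance is thus $1-\sum_{j<k}\pi_j(0)^2=\rho_k^2$. Part (a) now follows from Lemma \ref{le-comp}.

For (b), take the minimizer $p$ and put $F(z)=p(1/(1-z))$, so that $[F]_L=\rho_k$. By Lemma \ref{le-range}, $\re a^*Wa\ge\frac12\|a\|^2$ on $\DD$ for all $a$. Hence $W$ is invertible and $\|(W-I)a\|\le\|Wa\|$. So $G=I-W^{-1}$ satisfies $\|G\|\le1$ on $\DD$ and $G(0)=0$. It follows that $\|G(Z)\|\le1$, $G(Z)^L=0$ and $T=(I-G(Z))^{-1}$. Therefore
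\[
\|p(T)\|=\Bigl\|\sum_{n<L}F_nG(Z)^n\Bigr\|\le\sum_{n<L}|F_n|\le\sqrt L\,\rho_k .
\]
\end{proof}

\begin{remark}
Take BDF$(1)$, $L=120$ and the tolerance $10^{-6}$, values used in \cite{Yang}, and let $Q$ be exact. By part (b), $63$ sweeps suffice for every system. For a system as in Remark \ref{rk-per} with $\lambda L\dt\le4$, Lemma \ref{le-model} shows that real parameters with $\omega_k=1$ need at least $119$ sweeps in the worst case.
\end{remark}

The square root persists for inexact $Q$ and for all six formulae, and the factor $\sqrt L$ in part (b) can be removed at the cost of a constant in the degree.

\begin{theorem}\label{th-upper}
Let $1\le\nu\le6$, $\kappa\ge1$, $0<\eps\le\frac12$ and $m=\log(1/\eps)$. There is a real $p\in\Pi_k$ with
\[
k\le C(\nu,\kappa)\sqrt{m(L+m)}
\]
such that $\|p(T)\|\le\eps$ for all systems and time steps with $I\le W(0)\le\kappa I$.
\end{theorem}

\begin{proof}
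We first construct an entire function of exponential type that equals $1$ at $0$ and is small on the set $\Omega$ of Lemma \ref{le-range}. The complement of $\Omega$ is the union of a sector around the negative axis, a disc and a half-plane, and it is connected. Put $\zeta(w)=1/(w+C_1+1)$. Then $K=\zeta(\Omega)\cup\{0\}$ is compact, has connected complement, and does not contain $\zeta(0)$. Runge's theorem gives a polynomial $P$ with $|P|<\frac18$ on $K$ and $|P(\zeta(0))-1|<\frac18$. By symmetry we may take $P$ real. The entire function
\[
\zeta_t(w)=\frac{1-e^{-t(w+C_1+1)}}{w+C_1+1}
\]
differs from $\zeta$ by at most $e^{-t}$ for $\re w\ge-C_1$. For a large fixed $t$, the function $\Phi=P(\zeta_t)/P(\zeta_t(0))$ therefore satisfies $\Phi(0)=1$ and $|\Phi|\le1/e$ on $\Omega$. Since $\Phi$ has exponential type and $\Phi(0)=1$, we also have $|\Phi(w)|\le e^{b|w|}$ on $\mathbb C$ for some $b=b(\nu,\kappa)>0$.

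Let $n=\lceil m\rceil+2$. By the Crouzeix--Palencia theorem \cite{CP}, the norm of an entire function of a matrix is at most $1+\sqrt2$ times its maximum modulus on the numerical range. With Lemmas \ref{le-sub}(a) and \ref{le-range}, this gives
\[
\|\Phi(T)^n\|\le\sup_{z\in\DD}\|\Phi(W(z))^n\|\le(1+\sqrt2)e^{-n}\le\eps/2 .
\]

It remains to truncate the series $\Phi(w)^n=\sum_jd_jw^j$. Cauchy's estimate on $|w|=j/(bn)$ gives $|d_j|\le(ebn/j)^j$. For $0<\varrho<1$, the matrices $Z$ and $\varrho Z$ are similar through $\diag(1,\varrho,\ldots,\varrho^{L-1})$. Taking $\varrho=L/(L+j)$, we get
\[
\|T^j\|\le\varrho^{-L}\Bigl(\frac{C_1}{1-\varrho}\Bigr)^j\le\Bigl(\frac{eC_1(L+j)}j\Bigr)^j .
\]
Consequently $|d_j|\,\|T^j\|\le\bigl(e^2bC_1n(L+j)/j^2\bigr)^j$. This is at most $e^{-j}$ for all $j>k$ if $k=\lceil C\sqrt{n(L+n)}\rceil$ with $C=C(\nu,\kappa)\ge1$ large enough. The tail of the series then has norm at most $e^{-k}\le e^{-n}\le\eps/2$. So $p(w)=\sum_{j\le k}d_jw^j$ has the required properties.
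\end{proof}

For a fixed system, the condition number of $W(0)=H(\sigma)$ is at most the product of those of $A$ and $\Gamma$, for every $\dt$. The scale of $Q$ can be absorbed in $p$. Theorems \ref{th-gram}(a) and \ref{th-upper} therefore give the following.

\begin{corollary}
Fix a system, a formula BDF$(\nu)$, a window length $t_*=L\dt$ and a tolerance $0<\eps<\frac12e^{-Rt_*}$. As $L\to\infty$, the least $k$ for which some $p\in\Pi_k$ satisfies $\|p(T)\|\le\eps$ is $\Theta(\sqrt L)$.
\end{corollary}

\begin{remark}\label{rk-prec}
Exact arithmetic matters here. Let $L\ge3$ and $0<\eta\le1$, and suppose that $p\in\Pi_k$ satisfies $\|p(V+E)\|\le\eps$ for all complex $E$ with $\|E\|\le\eta$. Put $\varrho=(\eta/L^2)^{1/L}\le1-1/L$. For $|z|\le\varrho$, the vector $a=(z^{L-1},\ldots,z,1)^T$ satisfies
\[
\|Va-a/(1-z)\|=\sqrt L\,|z|^L/|1-z|\le\eta\|a\| .
\]
So $1/(1-z)$ is an eigenvalue of some admissible $V+E$. Hence $|p|\le\eps$ on the disc with centre $1/(1-\varrho^2)$ and radius $\varrho/(1-\varrho^2)$. Bernstein's growth estimate gives $1=|p(0)|\le\eps\varrho^{-k}$, that is,
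\[
k\ge L\,\frac{\log(1/\eps)}{\log(L^2/\eta)} .
\]
For fixed $\eps<1$, a polynomial of degree $O(\sqrt L)$ can thus withstand all perturbations of size $\eta$ only if $\log(1/\eta)=\Omega(\sqrt L)$.
\end{remark}

\section{A Lower Bound for General Accelerations}\label{sec-all}

We now allow all linear operations in time and all functions of $A$ at no cost. Let $\mathcal Y_0=\{0\}$, and let $\mathcal X_0\subset\mathbb C^r$ be the smallest $A$-invariant subspace containing all values $f_n$ of $f$. For $k\ge1$ put
\[
\mathcal Y_k=\mathcal Y_{k-1}+Q^{-1}\bigl(B^T\mathcal X_{k-1}+\operatorname{span}\{g_0,\ldots,g_{L-1}\}\bigr),
\]
and let $\mathcal X_k$ be the smallest $A$-invariant subspace containing $\mathcal X_{k-1}+B\mathcal Y_k$. A \emph{$k$-sweep method} is any method that returns a pressure $\hat y$ with $\hat y_n\in\mathcal Y_k$ on every time level.

Started from zero, Methods \ref{me-dabsor} and \ref{me-poly} are of this kind. So are their variants with complex or time-dependent parameters, and their accelerations by scalar convolution kernels in the manner of \cite{Lub,RWA,LW03}.

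\begin{theorem}\label{th-all}
For each $\nu\le6$ there is an $m_0$ with the following property. Let $m=\log(1/\eps)\ge m_0$ and $L\ge16m_0$. Then there are a system for which $Q=I$ is exact at $\dt=1$, and data $f,g$, such that every $k$-sweep method with
\[
k\le\min\Bigl\{\frac{\sqrt{Lm}}{10},\ \frac L{40}\Bigr\}
\]
has error $\|\hat y-y\|>\eps\|y\|$.
\end{theorem}

\begin{proof}
If $m>L/16$, we replace $m$ by $L/16$, which only increases $\eps$. So assume $\theta:=m/L\le1/16$. Since the spaces $\mathcal Y_k$ increase, we may take $k=\lfloor\sqrt{Lm}/10\rfloor$, and $k\ge1$ if $m_0\ge3$. Put $\varrho=1-\theta$ and $a=\delta(\varrho)\in(0,\delta_0\theta]$. For $0\le\xi\le1$ define
\[
w(z,\xi)=\xi\,\frac{\delta_0+a}{\delta(z)+a}+(1-\xi)\,\frac{2\delta_0}{\delta(z)+\delta_0}.
\]
The function $w(\varrho,\cdot)$ maps $[0,1]$ affinely onto an interval $[w_0,w_1]$ with $0<w_0\le2$ and $w_1\ge1/(2\theta)\ge8$. By Chebyshev's formula \cite[\S4.3]{Mei}, the error of best uniform approximation to $1/w(\varrho,\cdot)$ by polynomials of degree less than $k$ is
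\[
E=\frac12\Bigl(\frac1{w_0}-\frac1{w_1}\Bigr)
\Bigl(\frac{\sqrt{w_1}-\sqrt{w_0}}{\sqrt{w_1}+\sqrt{w_0}}\Bigr)^{k-1}.
\]
Hence
\begin{equation}\label{cheb}
E\ge\frac3{16}\Bigl(\frac{1-2\sqrt\theta}{1+2\sqrt\theta}\Bigr)^{k}
\ge\frac3{16}e^{-5k\sqrt\theta}\ge\frac3{16}e^{-m/2}.
\end{equation}

Let $\xi_0<\cdots<\xi_k$ be alternation points of the best approximation. The $k$-th divided difference on these points provides weights $\mu_j>0$ with sum one such that $\sum_j(-1)^j\mu_jP(\xi_j)=0$ whenever $\deg P<k$. For every such $P$,
\[
\Bigl|\sum_j(-1)^j\mu_j\bigl(1/w(\varrho,\xi_j)-P(\xi_j)\bigr)\Bigr|=E .
\]
With $X=\diag(\xi_0,\ldots,\xi_k)$ and $v=(\sqrt{\mu_0},\ldots,\sqrt{\mu_k})^T$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{dist}
\|w(\varrho,X)^{-1}v-P(X)v\|\ge E\qquad(\deg P<k).
\end{equation}

Now take $\dt=1$, $Q=I$, $f=0$, $g_n=\varrho^nv$ and
\[
A=\begin{pmatrix}aI&0\\0&\delta_0I\end{pmatrix},\qquad
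B=\begin{pmatrix}\sqrt{\delta_0+a}\;X^{1/2}\\ \sqrt{2\delta_0}\;(I-X)^{1/2}\end{pmatrix}.
\]
Then $W(z)=w(z,X)$ and $W(0)=I$, so $B$ has full column rank and $Q$ is exact. Let $\mathcal S_j=\operatorname{span}\{v,Xv,\ldots,X^{j-1}v\}$. The space $X^{1/2}\mathcal S_j\oplus(I-X)^{1/2}\mathcal S_j$ is $A$-invariant, contains $B\mathcal S_j$, and is mapped by $B^T$ into $\mathcal S_{j+1}$. By induction, $\mathcal Y_j\subset\mathcal S_j$ for all $j$.

The exact pressure solves $Ty=g$. It therefore consists of the first $L$ coefficients of
\[
\sum_{n\ge0}y_nz^n=\frac{W(z)^{-1}v}{1-\varrho z}.
\]
Since $W$ is diagonal, Lemma \ref{le-range} gives $\|W^{-1}\|\le1/c_1$ on $\DD$. Hence $\sum_{n\ge0}\|y_n\|^2\le c_1^{-2}(1-\varrho^2)^{-1}$.

Suppose that $\|\hat y-y\|\le\eps\|y\|$. We have
\[
(1-\varrho^2)\sum_{n\ge0}\varrho^ny_n=w(\varrho,X)^{-1}v,\qquad
(1-\varrho^2)\sum_{n<L}\varrho^n\hat y_n\in\mathcal S_k .
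\]
Subtract these two vectors, and apply the Cauchy--Schwarz inequality separately to the terms with $n<L$ and with $n\ge L$. By (\ref{dist}),
\[
E\le(\eps+\varrho^L)/c_1\le2e^{-m}/c_1 .
\]
This contradicts (\ref{cheb}) once $e^{m_0/2}>32/(3c_1)$.
\end{proof}

Together with Theorem \ref{th-upper} and termination after $L$ sweeps, this determines the worst case.

\begin{corollary}
Fix $\nu\le6$, and let $L\ge16m_0$ and $\eps\le e^{-m_0}$. Over all systems with exact $Q$ and all data, the least $k$ for which a $k$-sweep method guarantees relative pressure error $\eps$ is
\[
\Theta\bigl(\min\{L,\sqrt{L\log(1/\eps)}\}\bigr).
\]
In exact arithmetic, Method \ref{me-poly} attains this order.
\end{corollary}

\section{Concluding Remarks}\label{sec-end}

In the settings of Section \ref{sec-real}, tuning real relaxation parameters can make the spectral radius of DABSOR zero, but it cannot bring the worst-case sweep count below $L-1$ for tolerances of order $L^{-7/4}$. Krylov acceleration lowers the count to order $\sqrt L$ in exact arithmetic. By Theorem \ref{th-all}, a better worst-case order requires further spatial information, such as a coarse grid or a second preconditioner as in \cite{DSW,LT}.

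Two questions remain open. We have not shown that Theorem \ref{th-omega} holds on a fixed time window as $L\to\infty$. We have also not shown that the constant $R$ in Theorem \ref{th-real} is independent of the spatial mesh under no-slip boundary conditions.

\end{document}
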